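# Pinning control of undirected networks: optimal stability of periodic and chaotic targets through the choice of the input coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable a target solution can be made in an undirected network of identical oscillators when the function that couples the source to the pinned nodes can be chosen freely. We assume that the node dynamics and the node-to-node coupling are real analytic, and that the target is typical for a compactly supported ergodic measure that is not an equilibrium. The linearized equations are known to split into driven and undriven blocks. We prove that, when undriven blocks are present, the infimum of the maximum Lyapunov exponent over all input couplings equals the largest exponent of an undriven block. When they are absent, it is at most the infimum of the master stability function. Hence, if the master stability function is negative somewhere, the exponent can be made negative exactly when all undriven blocks have negative exponents. The controller has no memory, is autonomous, and is the same at every pinned node. If the node-to-node coupling has an invertible Jacobian somewhere on the target, one pinned node at the end of a chain of any length gives any decay rate, however weak the links are. The results are local and give no bound on the gains.

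> A pinned node is usually pulled toward the target in the same way in which it is pulled toward its neighbors. With this choice, large or weakly coupled networks need many pinned nodes. We show that, for moving targets and local stability, this limitation comes from the choice of the coupling function. Suppose the oscillators are analytic and their master stability function is negative somewhere. Then the only obstruction is a Laplacian eigenvector that vanishes on all the pinned nodes and whose mode is not exponentially stable.

## I. Introduction

Pinning control seeks to bring a whole network onto a prescribed trajectory by acting on a few of its nodes [2,3]. Its basic question is which networks can be controlled from which nodes.

When the source is coupled to the pinned nodes through the same function that couples the nodes to one another, the master stability function [4] answers this question [3]. One pinned node can then be enough if the links are strong [5], but the strength required grows with the size of a sparse network (see Sec. VII).

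Panahi, Lodi, Storace and Sorrentino [1] allowed the input-to-node coupling $H$ to differ from the node-to-node coupling $G$. They split the stability problem into *undriven* blocks, which do not involve $H$, and *driven* blocks, which do. For a given $H$, the exponents of the driven blocks have to be computed numerically. In the complex networks of Ref. [1], the outcome is decided by one large driven block. This leaves open what the freedom to choose $H$ can achieve.

Here we answer that question for real analytic oscillators and couplings, and for bounded ergodic targets other than equilibria. Let $\Psi$ be the master stability function, and let $\mathcal U$ be the set of Laplacian eigenvalues that have an eigenvector vanishing on the pinned nodes. Our main result, Theorem 3, states that the maximum Lyapunov exponent (MLE) satisfies

$$\inf_H \mathrm{MLE}(H)=\max_{\lambda\in\mathcal U}\Psi(\lambda)$$

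if $\mathcal U$ is not empty, and $\inf_H\mathrm{MLE}(H)\le\inf\Psi$ otherwise. No rank condition is imposed on $G$. For couplings with an invertible Jacobian somewhere on each target orbit, Theorem 1 gives a single $H$ that works for networks of all sizes, provided they obey uniform bounds on the Laplacian and on the controllability Gramian.

The closest earlier work falls into two groups. Grigoriev, Cross and Schuster [6] showed that Kalman controllability governs the pinning of steady states of coupled map lattices. Their feedback reads the states of the non-pinned sites. Brockett [7] asked when a time-invariant linear plant can be stabilized by a memoryless time-varying output gain. Sufficient conditions appear in Refs. [8,9], a decentralized version is treated in Ref. [10], and time-varying scalar-input plants in discrete time are treated in Ref. [11]. Vibrating the network links [12] and switching a coupling on only in part of phase space [13] can also improve stability.

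In our problem the plant is driven by a possibly chaotic flow, and all pinned nodes share one gain. Moreover, that gain is not a free function of time. It must be the Jacobian of a fixed function, evaluated on the target.

We borrow several ideas. Fast oscillations produce commutators [14]. Enlarging a family of admissible directions step by step is the saturation method of Jurdjevic and Kupka [15]. The corrugations used to remove the Jacobian constraint come from convex integration [16]. Godsil and Severini [17] linked Kalman controllability of a graph to the Lie algebra generated by its adjacency matrix and a rank-one control. Lemma 6 is related to the network-invariant modes of time-invariant systems [18].

Section II defines the problem and Sec. III the exponents. Section IV shows which feedback terms can be emulated through $H$, and Sec. V derives the optimal exponent. Sections VI and VII treat the selection of pinned nodes and examples, and Sec. VIII concludes.

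## II. Problem Definition: Pinning control with a designed input coupling

The states $x_i\in\mathbb R^m$ of the $N$ nodes and the target $x\in\mathbb R^m$ obey

$$\dot x_i=F(x_i)+\sum_{j=1}^N L_{ij}G(x_j)+r_i\,[H(x)-H(x_i)],\qquad \dot x=F(x).\tag{1}$$

The maps $F,G,H:\mathbb R^m\to\mathbb R^m$ are smooth ($C^\infty$). The symmetric matrix $L$ is the adjacency matrix minus the degree matrix. Weights are allowed, and the network need not be connected. We set $r_i=1$ at the pinned nodes and $r_i=0$ elsewhere, and we write $R=\operatorname{diag}(r_i)\ne0$.

This is the model of Ref. [1], with the control gain absorbed into $H$. We regard $F,G,L,R$ as given and $H$ as the unknown.

**Definition 1. Target measure.** A target measure is an ergodic invariant probability measure $\mu$ of $\dot x=F(x)$ that has compact support and is not concentrated at an equilibrium.

Examples are the time average on a periodic orbit, stable or not, and the natural measure of a chaotic attractor. Ergodicity gives $\mu\{F=0\}=0$, although the support may contain equilibria. A target measure can exist only if $m\ge2$.

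**Definition 2. Driven subspace and undriven eigenvalues.** The driven subspace $\mathcal D$ is the range of $[R,LR,\dots,L^{N-1}R]$. Its orthogonal complement is spanned by the eigenvectors of $L$ that vanish on all pinned nodes. We denote the set of their eigenvalues by $\mathcal U$.

## III. Stability Analysis

Put $f=DF$ and $g=DG$. Small deviations from the target obey

$$\dot z=\big[A(x)-R\otimes DH(x)\big]z,\qquad A=I\otimes f+L\otimes g.\tag{2}$$

A *field* is a smooth operator-valued function $B$ of $x\in\mathbb R^m$. A dot over a field denotes its derivative along $F$. We write $\Phi_B(t,x)$ for the transition operator of $\dot z=B(x(t))z$ when $x(0)=x$.

**Definition 3. Exponents.** For a target measure $\mu$ and a nonempty compact invariant set $\Lambda$, let

$$\chi(B)=\inf_{t>0}\frac1t\int\log\|\Phi_B(t,x)\|\,d\mu,\qquad \chi_\Lambda(B)=\inf_{t>0}\frac1t\max_{x\in\Lambda}\log\|\Phi_B(t,x)\|.\tag{3}$$

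By subadditivity, both infima are also limits as $t\to\infty$. On a zero-dimensional space both exponents are $-\infty$. We set

$$\mathrm{MLE}(H)=\chi(A-R\otimes DH),\qquad \Psi(\lambda)=\chi(f+\lambda g)\quad(\lambda\in\mathbb R).$$

We use the theorems of Furstenberg–Kesten and Oseledets [19] in the following form. In finite dimension, for $\mu$-almost every $x$:

- both $t^{-1}\log\|\Phi_B(t,x)\|$ and $t^{-1}\log\|\Phi_B(t,x(-t))\|$ tend to $\chi(B)$ as $t\to+\infty$;
- some nonzero solution of $\dot z=Bz$ satisfies $t^{-1}\log|z(t)|\to\chi(B)$ both as $t\to+\infty$ and as $t\to-\infty$.

**Remark 1.** If $\mathrm{MLE}(H)<0$, then for almost every target the synchronous solution of Eq. (1) attracts a neighborhood of itself exponentially. This is Lyapunov's stability theorem for regular linearizations [20].

Both $L$ and $R$ preserve $\mathcal D$, and $R$ vanishes on $\mathcal D^\perp$. Hence, as in Ref. [1],

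$$\mathrm{MLE}(H)=\max\Big\{\chi_d(H),\ \max_{\lambda\in\mathcal U}\Psi(\lambda)\Big\},\tag{4}$$

where $\chi_d(H)$ is the exponent of Eq. (2) on $\mathcal D\otimes\mathbb R^m$. From now on all operators are restricted to the driven subspace.

Let $R'=I-R$, $\Pi=R\otimes I_m$ and $\Pi'=I-\Pi$. We write

$$L_{11}=RLR,\qquad L_{21}=R'LR,\qquad L_{22}=R'LR'.$$

The four blocks of $A$ are

$$\begin{aligned}A_{11}&=\Pi A\Pi=R\otimes f+L_{11}\otimes g, & q_0&=\Pi A\Pi'=L_{21}^T\otimes g,\\ p_0&=\Pi'A\Pi=L_{21}\otimes g, & A_{22}&=\Pi'A\Pi'=R'\otimes f+L_{22}\otimes g.\end{aligned}$$

Until the end of Sec. IV we treat two settings together:

- **(M)** $\beta=\chi$ and $\Lambda=\operatorname{supp}\mu$.
- **(U)** $\beta=\chi_\Lambda$ and $\Lambda$ contains no equilibrium. Here $\mathcal D$ may be any real Hilbert space, with $L$ bounded and self-adjoint and $R$ an orthogonal projection.

In both settings $m\ge2$.

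**Lemma 1.**

(a) *If the field $T$ is invertible on $\Lambda$ and $T\cdot B:=(TB+\dot T)T^{-1}$, then $\beta(T\cdot B)=\beta(B)$.*

(b) *If $B_n$ is uniformly bounded on $\Lambda$ and tends to $B$ uniformly on compact subsets of $\Lambda\cap\{F\neq0\}$, then $\beta(B)\ge\limsup\beta(B_n)$.*

(c) *$\limsup_{\kappa\to\infty}\beta(B-\kappa\Pi)\le\beta(\Pi'B\Pi')$, where the last exponent is taken on the range of $\Pi'$.*

*Proof.* Part (a) follows from $\Phi_{T\cdot B}(t,x)=T(x(t))\Phi_B(t,x)T(x)^{-1}$.

For (b), fix $t$. The transition operators converge uniformly in setting (U). In setting (M) they converge almost everywhere, with bounded logarithmic norms. So each term under the infimum in Eq. (3) converges, and the claim follows.

For (c), fix $t$ again. Since $-\kappa\Pi$ is dissipative, solutions with $|z(0)|=1$ are bounded on $[0,t]$, uniformly in $\kappa\ge1$ and $x\in\Lambda$. Variation of constants gives $|\Pi z(t')|\le e^{-\kappa t'}+C/\kappa$ on this interval. Thus $\Pi'z$ solves the equation generated by $\Pi'B\Pi'$, up to a forcing whose integral is $O(1/\kappa)$. Hence $\Phi_{B-\kappa\Pi}(t,\cdot)\to\Phi_{\Pi'B\Pi'}(t,\cdot)\Pi'$ uniformly, and we conclude as in (b). ∎

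## IV. Emulating feedback through the input coupling

For a field $B$ define

$$\beta_*(B)=\inf_H\beta(B-R\otimes DH),\qquad\beta_*=\beta_*(A).$$

We will find a large family of fields $X$ with $\beta(A+X)\ge\beta_*$. Whatever exponent such a fictitious feedback $X$ achieves, an actual coupling $H$ does at least as well, up to an arbitrarily small error.

By Lemma 1(b) and $C^1$ approximation on $\Lambda$, the value $\beta_*$ is unchanged if $H$ is required to be polynomial.

### A. Fast oscillations

For $\xi\in\mathbb R^m\setminus\{0\}$, let $\theta(x)=\xi^Tx$. Let $U_\xi$ be the open set on which $\dot\theta=\xi^TF\ne0$. On this set the motion of the target serves as a clock.

**Lemma 2.** *Let $E_\omega$ be fields that tend to zero uniformly on $\Lambda$ as $\omega\to\infty$.*

(a) *Let $B(x,\tau)$ be smooth, $2\pi$-periodic in $\tau$, and independent of $\tau$ outside a compact subset of $U_\xi$. If $\bar B(x)$ is its mean over $\tau$, then*

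$$\beta(\bar B)\ge\limsup_{\omega\to\infty}\beta\big(B(x,\omega\theta)+E_\omega\big).$$

(b) *If $B,X,Y$ are fields and $X,Y$ have compact support in $U_\xi$, then*

$$\beta\Big(B-\frac{[X,Y]}{2\dot\theta}\Big)\ge\limsup_{\omega\to\infty}\beta\big(B+\sqrt\omega\,(X\cos\omega\theta+Y\sin\omega\theta)+E_\omega\big).$$

*Proof.* (a) The function $V(x,\tau)=\int_0^\tau(B-\bar B)\,d\tau'$ is periodic in $\tau$. Put $T=I-V(x,\omega\theta)/(\omega\dot\theta)$. Then $T=I+O(1/\omega)$ and $\dot T=\bar B-B(x,\omega\theta)+O(1/\omega)$. Therefore $T\cdot(B(x,\omega\theta)+E_\omega)\to\bar B$ uniformly on $\Lambda$. Apply Lemma 1(a,b).

(b) Put $C=X\cos\tau+Y\sin\tau$ and $S=(X\sin\tau-Y\cos\tau)/\dot\theta$, evaluated at $\tau=\omega\theta$. For $T=I-\omega^{-1/2}S$ we have $\dot T=-\sqrt\omega\,C+O(\omega^{-1/2})$. Hence

$$T\cdot(B+\sqrt\omega\,C+E_\omega)=B-SC+o(1).$$

The mean of $SC$ over $\tau$ is $[X,Y]/(2\dot\theta)$, so the claim follows from (a). ∎

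### B. Removing the Jacobian constraint

**Lemma 3.** *For every smooth $m\times m$ matrix function $K$ on $\mathbb R^m$, we have $\beta(A+R\otimes K)\ge\beta_*$.*

*Proof.* Call $K$ *realizable* if $\beta_*(B+R\otimes K)\ge\beta_*(B)$ for every field $B$. It suffices to show that every $K$ is realizable. Jacobians are realizable. So are sums of realizable functions, and their limits in the sense of Lemma 1(b).

Let $c\perp\xi$ and $\varphi\in C_c^\infty(U_\xi)$. We first show that $\varphi\,c\xi^T$ is realizable. Choose $\psi\in C_c^\infty(U_\xi)$ equal to $1$ on $\operatorname{supp}\varphi$, and set

$$u=-2\dot\theta\varphi\,c,\qquad v=\psi\,\xi/|\xi|^2,\qquad H_\omega=\omega^{-1/2}(u\sin\omega\theta-v\cos\omega\theta).$$

Then

$$DH_\omega=\sqrt\omega\,(u\xi^T\cos\omega\theta+v\xi^T\sin\omega\theta)+O(\omega^{-1/2}),\qquad [u\xi^T,v\xi^T]=-2\dot\theta\varphi\,c\xi^T.$$

Since $R^2=R$, Lemma 2(b) gives, for every $H$,

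$$\beta\big(B-R\otimes DH+R\otimes\varphi c\xi^T\big)\ge\limsup_\omega\beta\big(B-R\otimes D(H-H_\omega)\big)\ge\beta_*(B).$$

Now let $F(x_0)\ne0$. Choose a basis $\xi_1,\dots,\xi_m$ with $\xi_i^TF>0$ near $x_0$, and let $c_1,\dots,c_m$ be the dual basis. For $i\ne j$, the matrices $c_i\xi_j^T$ and $(c_i-c_j)(\xi_i+\xi_j)^T$ are of the type just treated. Together they span the traceless matrices.

By a partition of unity, every traceless $K$ with compact support in $\{F\ne0\}$ is realizable. Taking limits of cutoffs, every traceless $K$ is realizable.

Finally, given any $K$, let $H=(h,0,\dots,0)$, where $h$ is an antiderivative of $\operatorname{tr}K$ in the first coordinate. Then $K-DH$ is traceless. ∎

### C. Free fields

By a *module* we mean a vector space of fields that is closed under multiplication by smooth scalar functions. We call it *admissible* if $\beta(A+Y)\ge\beta_*$ for all its elements $Y$.

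The fields $R\otimes K$ form an admissible module by Lemma 3. The union of a chain of admissible modules is admissible. By Zorn's lemma we may therefore fix a maximal admissible module $\mathfrak h$ that contains all $R\otimes K$. We also fix an open set $\Omega\subset\{F\ne0\}$, to be chosen in Sec. V.

**Definition 4. Free field.** A smooth operator-valued function $X$ on $\Omega$ is free if $\varphi X\in\mathfrak h$ for all $\varphi\in C_c^\infty(\Omega)$. We denote by $\mathcal P$ the set of free $p$ with $p=\Pi'p\Pi$, and by $\mathcal Q$ the set of free $q$ with $q=\Pi q\Pi'$.

Free fields are closed under sums and under multiplication by $C^\infty(\Omega)$. Elements of $\mathfrak h$ are free, and free fields with compact support in $\Omega$ belong to $\mathfrak h$.

To prove that $X$ is free, it suffices to check for each $\xi$ that

$$\beta(A+Y+\varphi X)\ge\beta_*\quad\text{for all }Y\in\mathfrak h,\ \varphi\in C_c^\infty(\Omega\cap U_\xi).\tag{5}$$

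Indeed, maximality then puts these fields $\varphi X$ in $\mathfrak h$. The sets $U_\xi$ cover $\Omega$, so a partition of unity handles all $\varphi\in C_c^\infty(\Omega)$.

**Lemma 4.**

(a) *The commutator of two free fields is free.*

(b) *$p_0\in\mathcal P$ and $q_0\in\mathcal Q$.*

(c) *Let $p,p'\in\mathcal P$, let $q,q'\in\mathcal Q$, and let $K$ be smooth on $\Omega$. Then $p(R\otimes K)$ and $pqp'$ belong to $\mathcal P$, while $(R\otimes K)q$ and $qpq'$ belong to $\mathcal Q$.*

(d) *If $p\in\mathcal P$ and $q\in\mathcal Q$, then*

$$\nabla p:=\dot p-A_{22}p+pA_{11}\in\mathcal P,\qquad\nabla q:=\dot q+qA_{22}-A_{11}q\in\mathcal Q.$$

*Proof.* (a) Let $X_1,X_2$ be free, and let $Y,\varphi$ be as in Eq. (5). Choose $\psi\in C_c^\infty(\Omega\cap U_\xi)$ equal to $1$ on $\operatorname{supp}\varphi$. Apply Lemma 2(b) to $A+Y$, with amplitudes $-2\dot\theta\varphi X_1$ and $\psi X_2$. The oscillating terms lie in $\mathfrak h$, so we obtain Eq. (5) for $[X_1,X_2]$.

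We record two consequences. First, if $X$ is free, then so are $\Pi'X\Pi$ and $\Pi X\Pi'$, because they are linear combinations of $[\Pi,X]$ and $[\Pi,[\Pi,X]]$.

Second, let $T=\exp(\eta X)$ with $\eta\in C_c^\infty(\Omega)$, where either $X=R\otimes K$ with $K$ constant, or $X\in\mathcal P\cup\mathcal Q$. Then

$$T\,\mathfrak h\,T^{-1}=\mathfrak h.\tag{6}$$

To see this, note that $X$ satisfies a polynomial equation with constant coefficients, and hence so does $\operatorname{ad}_X=[X,\cdot\,]$. Conjugation by $T$ is therefore a polynomial in $\operatorname{ad}_X$ with smooth coefficients. So for $Y\in\mathfrak h$, the field $TYT^{-1}-Y$ is free, and it has compact support in $\Omega$. The same applies to $T^{-1}$.

(b) Let $T=\Pi'+R\otimes k$ be a finite product of exponentials of the first kind above. Then $T^{-1}\dot T\in\mathfrak h$. Lemma 1(a) and Eq. (6) give

$$\beta(TAT^{-1}+Y)=\beta(A+T^{-1}YT-T^{-1}\dot T)\ge\beta_*\qquad(Y\in\mathfrak h).\tag{7}$$

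Here

$$TAT^{-1}=A_{22}+p_0(R\otimes k^{-1})+(R\otimes k)q_0+(R\otimes k)A_{11}(R\otimes k^{-1}).\tag{8}$$

We now choose an oscillating $k$ for which the mean of Eq. (8) is close to $A+\varphi p_0$.

Let $\Gamma$ be the group of diagonal $m\times m$ matrices with entries $\pm1$ and determinant $1$. Since $m\ge2$, we have $\sum_{\gamma\in\Gamma}\gamma=0$. Each $\gamma$ equals $\exp J_\gamma$ for some skew-symmetric $J_\gamma$.

Given $\varphi$ as in Eq. (5), choose $\psi,\psi_1\in C_c^\infty(\Omega\cap U_\xi)$ with $\psi\ge|\varphi|$ and with $\psi_1=1$ on $\operatorname{supp}\psi$. Set $\varphi_I=\psi+\varphi$, and $\varphi_\gamma=\psi$ for $\gamma\ne I$. Then

$$\varphi_\gamma\ge0,\qquad\sum_\gamma\varphi_\gamma\gamma=\varphi I.$$

Take smooth $2\pi$-periodic functions $\eta_\gamma(\tau)$ with disjoint supports of total length at most $\delta$ per period. Take smooth periodic $\zeta_\gamma\ge0$ with mean $1$, supported where $\eta_\gamma=1$. Define

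$$\rho=1+\sum_\gamma\varphi_\gamma(x)\zeta_\gamma(\tau),\qquad\Theta=\prod_\gamma\exp\big(\psi_1(x)\eta_\gamma(\tau)J_\gamma\big),\qquad k=\Theta/\rho.$$

Wherever $\varphi_\gamma\zeta_\gamma\ne0$ we have $\Theta=\gamma=\gamma^{-1}$. Hence $k^{-1}=\Theta^{-1}+\sum_\gamma\varphi_\gamma\zeta_\gamma\gamma$, which has mean $(1+\varphi)I+O(\delta)$.

Moreover, $\|k\|\le1$, conjugation by $k$ is conjugation by the orthogonal matrix $\Theta$, and $k=I$ outside the supports of the $\eta_\gamma$. So the last two terms of Eq. (8) have means $q_0+O(\delta)$ and $A_{11}+O(\delta)$. The mean of Eq. (8) is thus $A+\varphi p_0+O(\delta)$.

Put $\tau=\omega\theta(x)$ in Eq. (7) and apply Lemma 2(a). Then let $\delta\to0$, using Lemma 1(b). This gives Eq. (5) for $p_0$. The choice $k=\rho\Theta$ gives it for $q_0$.

(c) We have $p(R\otimes K)=[p,R\otimes K]\in\mathcal P$.

Let $\Pi_{ab}=R\otimes E_{ab}$, where the $E_{ab}$ are the $m\times m$ matrix units. Put $u=p\Pi_{a1}$, $v=\Pi_{1a}q=[\Pi_{1a},q]$ and $u'=p'\Pi_{b2}$. These fields are free, and $u'v=0$. Therefore

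$$[[u,v],u']=uvu'+u'vu=uvu'\in\mathcal P.$$

Multiplying on the right by $\Pi_{2b}$ and summing over $a,b$ gives $pqp'\in\mathcal P$. The statements for $\mathcal Q$ follow by exchanging left and right.

(d) Let $\varphi\in C_c^\infty(\Omega)$ and $T=\exp(\varphi p)=I+\varphi p$. Since $p^2=\dot p\,p=0$,

$$T\cdot A=A+\varphi\,(\dot p+[p,A])+\dot\varphi\,p-\varphi^2\,pq_0p.$$

The last two terms lie in $\mathfrak h$ by (b) and (c). By Eq. (6), each field $A+Y+\varphi(\dot p+[p,A])$ with $Y\in\mathfrak h$ is therefore equal to $T\cdot(A+Y')$ for some $Y'\in\mathfrak h$.

Lemma 1(a) and Eq. (5) now show that $\dot p+[p,A]$ is free. Its $\Pi'(\cdot)\Pi$ block is $\nabla p$. The choice $T=I+\varphi q$ gives $\nabla q$ in the same way. ∎

### D. Feedback on the non-pinned nodes

**Lemma 5.** *Let $Z$ be a finite sum of products $pq$ with $p\in\mathcal P$ and $q\in\mathcal Q$, and let $\varphi\in C_c^\infty(\Omega)$. Then*

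$$\beta_*\le\beta(A_{22}-\varphi Z),$$

*where the exponent on the right is taken on the range of $\Pi'$.*

*Proof.* Let $X$ be the corresponding sum of commutators $[p,q]$. It is free, and $\Pi'X\Pi'=Z$. Since $\varphi X+\kappa\Pi\in\mathfrak h$, we have $\beta_*\le\beta(A-\varphi X-\kappa\Pi)$ for every $\kappa$. Apply Lemma 1(c). ∎

Thus the input coupling can emulate a feedback $Z$ that acts entirely on the non-pinned nodes.

## V. The optimal exponent of the driven blocks

### A. Invertible node-to-node coupling

**Theorem 1.** *Let $F,G$ be smooth, and let $\Omega=\{F\ne0,\ \det DG\ne0\}$.*

(a) *Suppose that every orbit in the compact invariant set $\Lambda$ meets $\Omega$. Given $\alpha,\ell,\varepsilon>0$ and $d\in\mathbb N$, there are a polynomial $H$ and a constant $C$ with the following property. Consider any network, of any size, such that*

$$\|L\|\le\ell,\qquad\sum_{j=0}^d|RL^jy|^2\ge\varepsilon|y|^2\quad\text{for all }y\in\mathcal D.\tag{9}$$

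*Then, for every target in $\Lambda$, all solutions of Eq. (2) in $\mathcal D\otimes\mathbb R^m$ satisfy $|z(t)|\le Ce^{-\alpha t}|z(0)|$ for $t\ge0$.*

(b) *If $\mu$ is a target measure and $\mu(\Omega)>0$, then $\inf_H\chi_d(H)=-\infty$ for every network.*

*Proof.* For (a) we use setting (U), on the Hilbert direct sum of the driven subspaces of all networks that satisfy Eq. (9). The direct sum satisfies Eq. (9) too. For (b) we use setting (M). Any single network satisfies Eq. (9) with $d=N$ and suitable $\ell,\varepsilon$. In both cases it suffices to prove that $\beta_*=-\infty$.

Define $C_0=L_{21}$ and $C_{k+1}=L_{22}C_k-C_kL_{11}$. We have

$$p_0=C_0\otimes g,\qquad\nabla(C_k\otimes I)=-C_{k+1}\otimes g.$$

Since $g$ is invertible on $\Omega$, Lemma 4 gives $C_k\otimes I\in\mathcal P$ for all $k$. In the same way, $C_k^T\otimes I\in\mathcal Q$. So Lemma 5 applies to

$$Z=\sum_{k<d}C_kC_k^T\otimes I.$$

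We claim that $Z$ is positive definite on the range of $\Pi'$. We have

$$R'L^{j+1}R=C_0\,RL^jR+L_{22}\,R'L^jR,\qquad L_{22}C_k=C_{k+1}+C_kL_{11}.$$

By induction, $R'L^jR=\sum_{k<j}C_kD_{jk}$ with bounded operators $D_{jk}$. Transposing, and applying Eq. (9) to vectors $y=R'y$, we get $Z\ge c\,\Pi'$ for some $c>0$.

For $\varphi\ge0$ and $\kappa>0$, nonzero solutions of $\dot z=(A_{22}-\kappa\varphi Z)z$ in the range of $\Pi'$ therefore satisfy

$$\frac{d}{dt}\log|z|\le\max_\Lambda\|A_{22}\|-\kappa c\,\varphi(x(t)).$$

In case (b), choose $\varphi\in C_c^\infty(\Omega)$ with $\int\varphi\,d\mu>0$. In case (a), compactness and invariance of $\Lambda$ provide $\varphi\in C_c^\infty(\Omega)$ and $t_0$ such that $\int_0^{t_0}\varphi(x(t))\,dt\ge1$ for every initial point in $\Lambda$. In either case $\beta(A_{22}-\kappa\varphi Z)\to-\infty$ as $\kappa\to\infty$. ∎

### B. General node-to-node coupling

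When $DG$ is singular, some perturbations in the driven subspace may still escape the control. We work in setting (M), where $\beta_*=\inf_H\chi_d(H)$.

**Definition 5. Hidden exponent.** A solution in $\mathcal D\otimes\mathbb R^m$ of $\dot z=Az$, or of the adjoint equation $\dot y=-A^Ty$, is *hidden* if it vanishes on the pinned nodes at all times. The hidden exponent $\chi_{\rm hid}$ is the infimum of the numbers $a$ such that, for almost every target, all hidden solutions satisfy

$$|z(t)|=O(e^{at}),\qquad|y(-t)|=O(e^{at})\qquad(t\to+\infty).\tag{10}$$

**Theorem 2.** *If $F$ and $G$ are real analytic and $\mu$ is a target measure, then $\inf_H\chi_d(H)=\chi_{\rm hid}$.*

*Proof.* Hidden solutions solve Eq. (2), or its adjoint, for every $H$. If $\Phi$ is the transition matrix of Eq. (2), then $z(t)=\Phi(t,x)z(0)$ and $y(-t)=\Phi(t,x(-t))^Ty(0)$. Hence $\chi_{\rm hid}\le\chi_d(H)$.

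For the converse, fix $a>\chi_{\rm hid}$. We show that $\beta_*\le a$.

If $g$ is invertible at a point of $\Lambda$, this follows from Theorem 1(b). If $g=0$ on $\Lambda$, every solution in the range of $\Pi'$ is hidden. Lemma 5 with $Z=0$ then gives $\beta_*\le\chi(A_{22})\le a$.

In the remaining case, $g$ is nonzero and singular at some point of $\Lambda$. So the open set

$$\Omega=\{F\neq0,\ g\text{ is not a multiple of }I\}$$

has positive measure. We use this $\Omega$ in Definition 4.

*Step 1: the controllability and observability matrices consist of free fields.* For $p\in\mathcal P$ and constant $K$,

$$\nabla\big(p(R\otimes K)\big)-(\nabla p)(R\otimes K)=p\,\big(R\otimes[K,f]+L_{11}\otimes[K,g]\big).$$

Thus $p(L_{11}\otimes[K,g])\in\mathcal P$. Replace $p$ by $p\Pi_{ki}$, multiply on the right by $\Pi_{jk}$, and sum over $k$. This yields

$$[K,g]_{ij}\;p\,(L_{11}\otimes I)\in\mathcal P.$$

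As $K$ runs over the matrix units, the scalar functions $[K,g]_{ij}$ have no common zero in $\Omega$. Multiplying by these functions, adding, and dividing by the sum of their squares gives $p(L_{11}\otimes I)\in\mathcal P$. Hence $pA_{11}\in\mathcal P$. Likewise $A_{11}q\in\mathcal Q$ for $q\in\mathcal Q$.

By Lemma 4(b,d), the analytic fields defined by

$$p_{k+1}=\dot p_k-A_{22}p_k,\qquad q_{k+1}=\dot q_k+q_kA_{22}\tag{11}$$

therefore belong to $\mathcal P$ and $\mathcal Q$, respectively.

The ring of germs of real analytic functions at a point is Noetherian. So near each point of $\Lambda$ there is an $n$ for which $q_n=\sum_{j<n}a_jq_j$, with analytic matrices $a_j$. Applying Eq. (11) gives such a relation for every larger $n$, on the same neighborhood. Compactness and a partition of unity give one $n$ and a relation with continuous coefficients on all of $\Lambda$. The same holds for the $p_k$, with coefficients on the right.

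For a common $n$, define

$$\mathcal K=(p_0,\dots,p_{n-1}),\qquad\mathcal O=(q_0^T,\dots,q_{n-1}^T)^T.$$

There are then continuous matrices $M,M'$ on $\Lambda$ with

$$\dot{\mathcal O}+\mathcal OA_{22}=M\mathcal O,\qquad\dot{\mathcal K}-A_{22}\mathcal K=\mathcal KM'.\tag{12}$$

*Step 2: the feedback.* Let $W=\mathcal O\mathcal K$, and put

$$Z=\mathcal KW^T\mathcal O=\sum_{j,k}p_k\,(q_jp_k)^T\,q_j.$$

By Eq. (11), each $q_jp_k$ is a sum of terms $L_{21}^TL_{22}^iL_{21}\otimes K_i(x)$. The first factors are symmetric, because the network is undirected. Every $m\times m$ matrix satisfies $K^T=\sum_{b,c}E_{bc}KE_{bc}$. Hence

$$(q_jp_k)^T=\sum_{b,c}\Pi_{bc}\,q_jp_k\,\Pi_{bc}.$$

Lemma 4(c) now gives $p_k(q_jp_k)^T\in\mathcal P$, so Lemma 5 applies to $Z$.

Choose $\varphi\ge0$ in $C_c^\infty(\Omega)$ with $\int\varphi\,d\mu>0$. For all $\kappa>0$ we have

$$\beta_*\le\chi_\kappa:=\chi(A_{22}-\kappa\varphi Z).$$

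*Step 3: the fastest solution is not hidden.* Suppose that $\chi_\kappa>a$. Take a typical target and a solution of $\dot z=(A_{22}-\kappa\varphi Z)z$, in the range of $\Pi'$, with $t^{-1}\log|z(t)|\to\chi_\kappa$ as $t\to\pm\infty$. By Eq. (12), the vector $w=\mathcal Oz$ satisfies

$$\dot w=(M-\kappa\varphi\,WW^T)\,w.\tag{13}$$

If $w$ vanished at one time, it would vanish at all times. Then $Zz=0$ and $q_0z=0$, so $z$ would be hidden. This contradicts Eq. (10), because $\chi_\kappa>a$. Thus $w$ never vanishes.

Next let $y$, in the range of $\Pi'$, be orthogonal to the range of $\mathcal K$ at some time, and continue it by $\dot y=-A_{22}^Ty$. By Eq. (12), $y^T\mathcal K=0$ at all times. In particular $p_0^Ty=0$, so $y$ is a hidden adjoint solution. Also $y^TZ=0$, so $y^Tz$ is constant. Since

$$|y(-t)|\,|z(-t)|\le e^{(a-\chi_\kappa)t+o(t)}\to0,$$

this constant is zero. Therefore $z$ always lies in the range of $\mathcal K$, and $w$ always lies in the range of $W$.

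*Step 4: the estimate.* Let $s(x)$ be the smaller of $1$ and the least nonzero singular value of $W(x)$, with $s=1$ where $W=0$. This function is measurable and positive. By Step 3, $|W^Tw|\ge s|w|$. Equation (13) then gives

$$\frac d{dt}\log|w|\le\max_\Lambda\|M\|-\kappa\,\varphi s^2.$$

Integrate over $[-t,0]$ and divide by $t$. Since $\mathcal O$ is bounded, $\log|w(-t)|\le-\chi_\kappa t+o(t)$. Birkhoff's ergodic theorem now yields

$$\chi_\kappa\le\max_\Lambda\|M\|-\kappa\int\varphi s^2\,d\mu.$$

The integral is positive and does not depend on $\kappa$. For large $\kappa$ this contradicts $\chi_\kappa>a$. Hence $\beta_*\le\chi_\kappa\le a$ for such $\kappa$. ∎

### C. Hidden solutions and the master stability function

The hidden exponent may depend on the network. The next lemma bounds it by a quantity that does not.

**Lemma 6.** $\chi_{\rm hid}\le\inf_{\lambda\in\mathbb R}\Psi(\lambda)$.

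*Proof.* Let $a>\inf\Psi$. The set $\{\Psi<a\}$ is nonempty, and it is open by Lemma 1(b). Let $\lambda_1,\dots,\lambda_k$ be the distinct eigenvalues of $L$ on $\mathcal D$. Choose distinct numbers $\nu_1,\dots,\nu_k$ in $\{\Psi<a\}$, all different from the $\lambda_i$.

Decompose a hidden solution as $z=\sum_iz_i$ along the eigenspaces of $L$, and put $u_i=\Pi z_i$. Then

$$\dot u_i=\big(I\otimes(f+\lambda_ig)\big)u_i,\qquad\sum_iu_i=0.$$

The combinations $v_j=\sum_iu_i/(\nu_j-\lambda_i)$ therefore satisfy

$$\dot v_j-\big(I\otimes(f+\nu_jg)\big)v_j=-(I\otimes g)\sum_iu_i=0.$$

Since $\Psi(\nu_j)<a$, we have $|v_j(t)|=O(e^{at})$ for almost every target. The Cauchy matrix with entries $1/(\nu_j-\lambda_i)$ is invertible, so the $u_i$ obey the same bound.

An eigenvector of $L$ annihilated by $R$ is orthogonal to $\mathcal D$. Hence $R$ is injective on each eigenspace of $L$ in $\mathcal D$, and the bound passes to the $z_i$.

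The same calculation, with $-f^T,-g^T$ in place of $f,g$ and with $t\to-\infty$, treats hidden adjoint solutions. ∎

**Theorem 3.** *Let $F$ and $G$ be real analytic, and let $\mu$ be a target measure.*

(a) *If $\mathcal U\neq\emptyset$, then*

$$\inf_H\mathrm{MLE}(H)=\max_{\lambda\in\mathcal U}\Psi(\lambda).$$

(b) *If $\mathcal U=\emptyset$, then*

$$\inf_H\mathrm{MLE}(H)=\chi_{\rm hid}\le\inf_{\lambda\in\mathbb R}\Psi(\lambda).$$

*In case (b) the infimum is $-\infty$ if $DG$ is invertible at some point of $\operatorname{supp}\mu$. In both cases it is unchanged when $H$ is restricted to polynomials.*

*Proof.* Theorem 2 and Lemma 6 give $\inf_H\chi_d(H)=\chi_{\rm hid}\le\Psi(\lambda)$ for every real $\lambda$. Inserting this in Eq. (4) proves (a) and (b). The last two assertions follow from Theorem 1(b) and from the observation on polynomials at the start of Sec. IV. ∎

## VI. Pinned node selection and universal couplings

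Reference [1] ends by asking how the pinned nodes should be chosen. When the aim is stability and $H$ is free, the admissible choices have a simple description.

**Corollary 1.** *Under the hypotheses of Theorem 3, suppose that $\Psi$ is negative at some real number.*

(a) *There is an $H$ with $\mathrm{MLE}(H)<0$ if and only if every eigenvector of $L$ whose eigenvalue satisfies $\Psi(\lambda)\ge0$ is nonzero on at least one pinned node.*

(b) *For each $N$ there is one polynomial $H$ that gives $\mathrm{MLE}(H)<0$ for all unweighted networks with at most $N$ nodes and all sets of pinned nodes that satisfy the condition in (a).*

*Proof.* The condition in (a) says that $\Psi<0$ on $\mathcal U$, so (a) follows from Theorem 3.

In (b) there are finitely many pinned networks to consider. Their disjoint union again satisfies the condition, and its MLE is the largest of their MLEs. Apply (a) to this union. ∎

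Thus the controller in (b) needs no knowledge of the topology beyond a bound on its size. One pinned node is enough whenever the eigenvalues with $\Psi\ge0$ are simple and their eigenvectors do not vanish at that node.

A small driven subspace simplifies the stability analysis [1], but removing eigenvalues from $\mathcal U$ can only improve the optimal exponent.

## VII. Application to example networks

In the first three examples $G(x)=x$, and all links have weight $\sigma>0$.

*A chain pinned at one end.* Let the target have exponent $\Psi(0)>0$. With the usual choice $H=\gamma G$, the MLE is $\Psi(0)+\lambda_{\max}(L-\gamma R)$. Testing the Rayleigh quotient on the indicator vector of the non-pinned nodes gives

$$\mathrm{MLE}\ge\Psi(0)-\frac{\sigma}{N-1}\qquad\text{for every }\gamma.$$

So this choice fails as soon as $N>1+\sigma/\Psi(0)$. However, an eigenvector of the chain that vanishes at an end node vanishes everywhere, so $\mathcal U=\emptyset$. By Theorem 3(b), a suitable polynomial $H$ makes the MLE as negative as desired, for every $N$ and $\sigma$.

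*Rings of all sizes.* Suppose that among any $n$ consecutive nodes of a ring there are two adjacent pinned nodes. The unit vectors obey $e_{i+1}=\sigma^{-1}Le_i+2e_i-e_{i-1}$. So each $e_i$ is a combination of the vectors $L^je_u$ and $L^je_{u+1}$ with $j\le n$, where $u,u+1$ is a pinned pair within $n$ steps of $i$. The coefficients are bounded in terms of $n$ and $\sigma$.

Equation (9) therefore holds with constants that do not depend on $N$. By Theorem 1(a), a single $H$ stabilizes all these rings at a prescribed rate, uniformly over a compact invariant set without equilibria.

*Equilibrium targets must be excluded.* Take $F(x)=ax$, the target $x=0$, and two linked nodes, one of them pinned. Here $\mathcal U=\emptyset$. If $\kappa\in\mathbb C$ is an eigenvalue of $DH(0)$, then Eq. (2) has the eigenvalues $a-\sigma+u$, where $u(u+\kappa)=\sigma^2$. One root has $|u|\le\sigma$, so the MLE is at least $a-2\sigma$ for every $H$. For $a>2\sigma$, no input coupling stabilizes this target.

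*Singular couplings.* The Rössler networks of Ref. [1] are coupled through one or two of their three variables, so $DG$ is singular everywhere. Their equations are polynomial, and Theorem 3 applies to each periodic orbit and to every other target measure. In particular, if the undriven blocks of such a network are present and have negative exponents, then any instability of the driven blocks can be removed by changing $H$.

## VIII. Conclusion

We have determined the infimum of the maximum Lyapunov exponent over all input couplings, for undirected networks of identical analytic oscillators and for bounded ergodic targets other than equilibria. If the master stability function is negative somewhere, the driven blocks can always be stabilized together, whatever their number and size. The undriven blocks of Ref. [1] are then the only obstruction.

These are existence results. The function $H$ may read and act on all the variables of a pinned node, and our construction uses nested fast oscillations. We obtain no bound on its derivatives, on the basin of attraction, or on the tolerance to noise. We expect these to deteriorate rapidly with the distance from the pinned nodes, as they do for the lattices of Ref. [6]. Quantifying this cost remains open, as do the cases of directed networks and of inputs that act on only some of the node variables.

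## References

1. S. Panahi, M. Lodi, M. Storace, and F. Sorrentino, "Pinning control of networks: dimensionality reduction through simultaneous block-diagonalization of matrices," arXiv:2210.06410 (2022).
2. X. F. Wang and G. Chen, "Pinning control of scale-free dynamical networks," *Physica A* **310**, 521 (2002).
3. F. Sorrentino, M. di Bernardo, F. Garofalo, and G. Chen, "Controllability of complex networks via pinning," *Phys. Rev. E* **75**, 046103 (2007).
4. L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Phys. Rev. Lett.* **80**, 2109 (1998).
5. T. Chen, X. Liu, and W. Lu, "Pinning complex networks by a single controller," *IEEE Trans. Circuits Syst. I* **54**, 1317 (2007).
6. R. O. Grigoriev, M. C. Cross, and H. G. Schuster, "Pinning control of spatiotemporal chaos," *Phys. Rev. Lett.* **79**, 2795 (1997).
7. R. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory* (Springer, 1999).
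8. G. A. Leonov, "The Brockett stabilization problem," *Autom. Remote Control* **62**, 847 (2001).
9. L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.* **51**, 395 (2004).
10. Z. Sun, "A time-varying matrix solution to the Brockett decentralized stabilization problem," arXiv:2303.15924 (2023).
11. G. Weiss, "Memoryless output nullification and canonical forms, for time varying systems," arXiv:math/0503292 (2005).
12. Y. Qin, F. Pasqualetti, D. S. Bassett, and M. van Gerven, "Vibrational control of complex networks," arXiv:2408.08263 (2024).
13. M. Schröder, M. Mannattil, D. Dutta, S. Chakraborty, and M. Timme, "Transient uncoupling induces synchronization," *Phys. Rev. Lett.* **115**, 054101 (2015).
14. J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.* **38**, 241 (1987).
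15. V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Ann. Inst. Fourier* **31**(4), 151 (1981).
16. M. Gromov, *Partial Differential Relations* (Springer, 1986).
17. C. Godsil and S. Severini, "Control by quantum dynamics on graphs," *Phys. Rev. A* **81**, 052316 (2010).
18. M. Xue and S. Roy, "Modal barriers to controllability in networks with linearly-coupled homogeneous subsystems," *IEEE Trans. Autom. Control* **66** (2021).
19. L. Arnold, *Random Dynamical Systems* (Springer, 1998), Chap. 3.
20. L. Barreira and Ya. Pesin, *Lyapunov Exponents and Smooth Ergodic Theory* (American Mathematical Society, 2002), Chap. 1.
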